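# Necessary conditions for multiobjective optimal control problems with free end-time and unbounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions are established for multiobjective problems with free end-times, a closed preference, a Lipschitz cost and a nonconvex differential inclusion which is measurable in time. The inclusion is assumed to be pseudo-Lipschitz, with integrable rank and tempered growth, along a prolongation of the optimal arc. No uniform bound on velocities or Lipschitz ranks is imposed near the end-times. The essential value condition fails in this generality, and is replaced by the requirement that a truncated Hamiltonian cross the level of the time multiplier in a prescribed direction. For integrably bounded Lipschitz inclusions no truncation is needed. If their values are also convex, the new condition at the final time is the smallest closed necessary condition.

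**Keywords:** multiobjective optimal control, free end-time, preference, unbounded differential inclusion, essential value, nonsmooth analysis.

## 1 Introduction

In many control problems with several criteria, the duration of the process is one of the unknowns. Let $\prec$ be a preference in $R^m$. This paper concerns the problem

$$(P)\qquad \text{Minimize } g(a,x(a),b,x(b))$$

over intervals $[a,b]$ and arcs $x\in W^{1,1}([a,b],R^n)$ such that

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b],\qquad (a,x(a),b,x(b))\in C .$$

Here $g:R^{2n+2}\to R^m$, $C\subset R^{2n+2}$ is closed, and $F:R\times R^n\rightrightarrows R^n$ is only measurable in $t$. Denote by $x^e$ the extension of $x$ by its end values, and put

$$d(([a,b],x),([a',b'],y))=|a-a'|+|b-b'|+|x(a)-y(a')|+\|\dot x^e-\dot y^e\|_{L^1}.$$

A feasible process $([a_*,b_*],x_*)$ is a *local solution* if, in some $d$-neighborhood of it, no feasible process has a cost $\prec g(e_*)$, where $e_*=(a_*,x_*(a_*),b_*,x_*(b_*))$. The Hamiltonian is $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$.

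For $m=1$ and a fixed interval, Euler–Lagrange conditions for unbounded inclusions were obtained by Loewen and Rockafellar [13], Ioffe [9] and Vinter and Zheng [19]. Clarke [5] weakened the hypotheses to pseudo-Lipschitz continuity and tempered growth, and Ioffe [10] enlarged the set of velocities covered by the Weierstrass condition. Free-time problems with some regularity in $t$ were treated in [14, 15].

For measurable data, Clarke, Loewen and Vinter [6, 7] expressed the free-time condition through essential values:

$$\eta\in\operatorname*{ess}_{t\to b_*}H(t,x_*(b_*),p(b_*)),\tag{1}$$

where $\eta$ is the multiplier of the final time; see also [20] and [18, Theorem 8.4.1]. Bettiol and Vinter [4, Chapter 9] sharpened (1) by means of sub- and super-essential values, which were recently carried over to sweeping processes in [3]. General preferences were considered on a fixed interval by Zhu [21] and by Bellaassali and Jourani [2]. Kien, Wong and Yao [12, Theorem 4.1] stated (1) for (P).

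All results of type (1) known to us assume that the velocities are uniformly bounded near the end-times, on one or both sides. The fixed-time theory needs no such assumption, and one may ask what is true without it. Condition (1) is not. It can fail if the optimal velocity is unbounded (Example 4.6), and even for a bounded $F$ whose Lipschitz rank is merely integrable (Example 4.7). Both examples satisfy the hypotheses of [12, Theorem 4.1], so that theorem needs a correction.

Our main result, Theorem 4.1, assumes about $F$ only measurability, closedness and Clarke's fixed-time hypotheses, along a prolongation of $x_*$ to a slightly larger interval. It asserts that the Hamiltonian, truncated to an integrably bounded set of velocities, crosses the level $\eta$ *downwards* arbitrarily close to $(b_*,x_*(b_*),p(b_*))$. An upward crossing takes place at $a_*$.

For uniformly bounded and equicontinuous data this is exactly the condition of Bettiol and Vinter (Corollary 4.3). Corollary 4.4 contains a corrected form of the theorem of [12]. For convex-valued, integrably bounded Lipschitz inclusions, Theorem 4.5 shows that no closed condition at the final time can be stronger.

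As in [9, 12, 19], we reduce (P) to Bolza problems by distance penalties and the Ekeland principle. The usual $W^{1,1}$ metric leaves an error of order $\epsilon|v|$ in the Hamiltonian, which cannot be removed when $v$ is unbounded. We use instead a complete metric with the same topology, for which moving an end-time has a bounded price per unit of time.

Section 2 collects auxiliary results and introduces crossing values. Section 3 treats the Bolza problem. Section 4 contains the results for (P) and the examples.

## 2 Preliminaries and auxiliary results

We write $B$ for the closed unit ball of any Euclidean space, Limsup for the Painlevé–Kuratowski upper limit, $N_A$ for the limiting normal cone and $\partial$ for the limiting subdifferential. Their closedness properties and calculus rules, and the measurable selection and projection theorems, are used as in [16, 18].

**Lemma 2.1** *Let $G$ be a multifunction with nonempty closed values which is Lipschitz with rank $k$ near $x$, and let $\rho(x,v)=d(v,G(x))$. Then $|\alpha|\le k|\beta|$ whenever $(\alpha,\beta)$ belongs to $\partial\rho(x,v)$ or to $N_{\mathrm{Gph}G}(x,v)$. If $v\in G(x)$, then $\partial\rho(x,v)\subset N_{\mathrm{Gph}G}(x,v)$.*

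**Proof.** The last assertion is due to Thibault [17]. Let $v_0$ be a point of $G(x)$ nearest to $v$, and choose $v_h\in G(x+h)$ with $|v_h-v_0|\le k|h|$. Then $\rho(x+h,v+v_h-v_0)\le\rho(x,v)$. Hence a Fréchet subgradient of $\rho$, or a Fréchet normal to the graph, satisfies $\langle\alpha,h\rangle\le k|\beta||h|+o(|h|)$. The same holds at nearby points, and we pass to the limit. $\square$

**Lemma 2.2** *Let $q_i\to q$ weakly in $L^1$. Suppose that, for a.e. $t$ and all large $i$ (depending on $t$), $q_i(t)\in\mathrm{co}\,S_i(t)$, where the sets $S_i(t)$ are bounded uniformly in $i$. Then $q(t)\in\mathrm{co}\,\mathrm{Limsup}_iS_i(t)$ a.e.*

**Proof.** The set $S(t)=\mathrm{Limsup}_iS_i(t)$ is compact, and for each $\epsilon>0$ we have $q_i(t)\in\mathrm{co}\,S(t)+\epsilon B$ for large $i$. By Mazur's theorem, $q$ is an a.e. limit of convex combinations of the tails of $(q_i)$. $\square$

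For an integrable function $f$ of $t$, the set $\operatorname{ess}_{t\to b}f(t)$ is the closed interval between the essential lower and upper limits of $f$ at $b$. Following [4] (see [3, Definition 1.1]), $\text{super-ess}_{t\to b}f(t)$ consists of the limits of sequences $\zeta_i$ for which there exist $\tau_i\to b$ with

$$\limsup_{h\downarrow0}\frac1h\int_{\tau_i}^{\tau_i+h}f\,dt\le\zeta_i\le\liminf_{h\downarrow0}\frac1h\int_{\tau_i-h}^{\tau_i}f\,dt.\tag{2}$$

Also, $\text{sub-ess}\,f=-\,\text{super-ess}(-f)$.

**Definition 2.3** *Let $f_1,f_2$ be extended-real-valued functions of $(t,z)$. A real number $\eta$ belongs to $\mathcal D[f_1,f_2](b,z)$ if, for every $\epsilon>0$ and every null set $Z\subset R$, there exist $s<t$ in $(b-\epsilon,b+\epsilon)\setminus Z$ and $z_1,z_2\in z+\epsilon B$ such that*

$$f_1(s,z_1)>\eta-\epsilon,\qquad f_2(t,z_2)<\eta+\epsilon .$$

*The set $\mathcal U[f_1,f_2](b,z)$ is defined in the same way with $s>t$. We call $\mathcal D[f]=\mathcal D[f,f]$ and $\mathcal U[f]=\mathcal U[f,f]$ the downward and upward crossing values of $f$.*

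These multifunctions have closed graphs. Their values at $(b,z)$ depend only on $f_1,f_2$ near $(b,z)$, and they grow when $f_1$ is increased or $f_2$ is decreased.

**Lemma 2.4** *Let $f(\cdot,z)$ be integrable near $b$. Suppose that for each $\epsilon>0$ we have $|f(t,z')-f(t,z)|\le\epsilon$ for all $(t,z')$ near $(b,z)$ with $t$ outside a null set. Then*

$$\mathcal D[f](b,z)=\text{super-ess}_{t\to b}f(t,z),\qquad \mathcal U[f](b,z)=\text{sub-ess}_{t\to b}f(t,z),$$

*and both sets lie in $\operatorname{ess}_{t\to b}f(t,z)$.*

**Proof.** By hypothesis we may take $z_1=z_2=z$ in Definition 2.3, so we omit $z$. The last assertion is then clear, and by time reversal it suffices to consider $\mathcal D$.

If (2) holds, then arbitrarily near $\tau_i$ we have $f>\zeta_i-\epsilon$ on a set of positive measure to the left, and $f<\zeta_i+\epsilon$ on such a set to the right. This gives one inclusion.

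Conversely, let $\eta\in\mathcal D[f](b)$ and take Lebesgue points $s<t$ as in Definition 2.3. If $|f(\tau)-\eta|\le\epsilon$ for $\tau=s$ or $\tau=t$, then the pair $(\tau,f(\tau))$ satisfies (2). Otherwise $f(s)>\eta>f(t)$. Then $\tau\mapsto\int_s^\tau(f-\eta)$ attains its maximum over $[s,t]$ at an interior point $\tau$, and $(\tau,\eta)$ satisfies (2). Let $\epsilon\to0$. $\square$

We turn to preferences. Let $\overline{\mathcal L}[r]$ be the closure of $\{s:s\prec r\}$.

**Definition 2.5** ([16, 21]) *The preference is closed if $r\in\overline{\mathcal L}[r]$ for all $r$, and if $r\prec s$ and $\theta\in\overline{\mathcal L}[r]$ imply $\theta\prec s$. Its extended normal cone at $\bar r$ is*

$$\widetilde N(\bar r)=\mathrm{Limsup}_{r,\theta\to\bar r}N_{\overline{\mathcal L}[r]}(\theta).$$

Regularity at $\bar r$, assumed in [12, 21], means that $\widetilde N(\bar r)\subset N_{\overline{\mathcal L}[\bar r]}(\bar r)$. The use of $\widetilde N$ in its place comes from [16] and is also noted in [12]. The Pareto preference, which for $m=1$ is the relation $<$, is closed and has $\widetilde N(\bar r)=R^m_+$.

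## 3 The Bolza problem with finite Lagrangian

Let $I$ be a compact interval. We consider the problem

$$(BP)\qquad\text{Minimize } l(a,x(a),b,x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt$$

over intervals $[a,b]\subset I$ and arcs $x\in W^{1,1}([a,b],R^n)$. Let $([a_0,b_0],x_0)$ be a local solution with respect to $d$, where $a_0<b_0$ are interior points of $I$. Put $e_0=(a_0,x_0(a_0),b_0,x_0(b_0))$ and assume:

(BH1) $l$ is Lipschitz near $e_0$.

(BH2) $L$ is measurable in $t$, $L(\cdot,0,0)\in L^1(I)$, and for some $\kappa\in L^1(I)$ and some constant $K$,

$$|L(t,x,v)-L(t,x',v')|\le\kappa(t)|x-x'|+K|v-v'| .$$

When $l$ is smooth, we put $\psi(t,y)=l(t,y,b_0,x_0(b_0))$, $\varphi(t,y)=l(a_0,x_0(a_0),t,y)$ and

$$Q^-(t,y,v)=L(t,y,v)-\langle\nabla\psi(t,y),(1,v)\rangle,\qquad Q^+(t,y,v)=L(t,y,v)+\langle\nabla\varphi(t,y),(1,v)\rangle .$$

**Theorem 3.1** *Under (BH1) and (BH2) there exists an arc $p\in W^{1,1}([a_0,b_0],R^n)$ such that*

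- (i) $\dot p(t)\in\mathrm{co}\{\alpha:(\alpha,p(t))\in\partial L(t,x_0(t),\dot x_0(t))\}$ *a.e.,*
- (ii) $(p(a_0),-p(b_0))\in\partial l(a_0,\cdot,b_0,\cdot)(x_0(a_0),x_0(b_0))$,
- (iii) $\dot x_0(t)$ *maximizes* $\langle p(t),\cdot\rangle-L(t,x_0(t),\cdot)$ *over $R^n$, a.e.*

*Suppose also that $l$ is $C^2$ near $e_0$. Let $V$ be a measurable, integrably bounded multifunction on $I$ with nonempty compact values. Then for every small $h>0$ and every null set $Z$:*

- (iv) *there is $s\in(b_0-h,b_0)\setminus Z$ with $Q^+(s,x_0(s),\dot x_0(s))\le0$;*
- (v) *there are $t\in(b_0,b_0+h)\setminus Z$ and $y\in x_0(b_0)+hB$ with $Q^+(t,y,v)>-h$ for all $v\in V(t)$.*

*The same holds for $Q^-$, with $s\in(a_0,a_0+h)\setminus Z$, $t\in(a_0-h,a_0)\setminus Z$ and $y\in x_0(a_0)+hB$.*

**Proof.** Assertions (i)–(iii) are the known necessary conditions for a $W^{1,1}$ local minimizer on the fixed interval $[a_0,b_0]$; see [11] and [18, Section 7.2].

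Stopping $x_0$ at $b_0-h$ changes the cost by $-\int_{b_0-h}^{b_0}Q^+(s,x_0,\dot x_0)\,ds$. This is nonnegative, and (iv) follows.

Suppose that (v) fails. Then $\min_{v\in V(t)}Q^+(t,y,v)\le-h$ for all $t\in(b_0,b_0+h)\setminus Z$ and all $y\in x_0(b_0)+hB$. Put $c(t)=\max_{v\in V(t)}|v|$. Choose $h'\in(0,h)$ so small that every prolongation of $x_0$ to $b_0+h'$ with velocities in $V(t)$ stays in $x_0(b_0)+hB$ and in the neighborhood of optimality. For $v\in V(t)$, the function $Q^+(t,\cdot,v)$ is Lipschitz on this ball with an integrable rank $\kappa_1=\kappa+\text{const}\cdot(1+c)$.

Take a partition $(t_j)$ of $[b_0,b_0+h']$. Starting from $y(b_0)=x_0(b_0)$, define $y$ successively on each $[t_j,t_{j+1}]$ by choosing a measurable $\dot y(t)\in V(t)$ with $Q^+(t,y(t_j),\dot y(t))\le-h$. This prolongation changes the cost by

$$\int_{b_0}^{b_0+h'}Q^+(t,y,\dot y)\,dt\le-hh'+\|\kappa_1\|_{L^1}\max_j\int_{t_j}^{t_{j+1}}c\,dt .$$

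The right side is negative for a fine partition, which contradicts optimality. The assertions for $Q^-$ follow by reversing time. $\square$

## 4 Necessary conditions for multiobjective problems

Fix a feasible process $([a_*,b_*],x_*)$ with $a_*<b_*$. The following hypotheses involve a number $\delta>0$ and the interval $I=[a_*-\delta,b_*+\delta]$.

(H1) $g$ is Lipschitz near $e_*$, and $C$ is closed.

(H2) $F$ is $\mathcal L\times\mathcal B$ measurable, and $\mathrm{Gph}F(t,\cdot)$ is closed.

(H3) The arc $x_*$ has a prolongation to $I$, still denoted by $x_*$, with $\dot x_*(t)\in F(t,x_*(t))$ a.e. There exist integrable functions $r_0>0$ and $k_0$ such that, for a.e. $t\in I$ and all $x,x'\in x_*(t)+\delta B$,

$$F(t,x)\cap(\dot x_*(t)+r_0(t)B)\ne\emptyset,$$
$$F(t,x')\cap(\dot x_*(t)+(1+\delta)r_0(t)B)\subset F(t,x)+k_0(t)|x-x'|B .$$

The two displayed relations are the tempered growth and pseudo-Lipschitz conditions of [5]. If $F$ is Lipschitz and integrably bounded outside $[a_*,b_*]$, near the endpoints, the prolongation exists by Filippov's theorem.

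A velocity $v\in F(t,x_*(t))$ is called *regular* if $F(t,\cdot)$ is pseudo-Lipschitz around $(x_*(t),v)$. For a multifunction $V$ on $I$ and $\gamma\in(0,1)$ we put

$$V^\gamma(t)=\{v:d(v,V(t))\le\gamma|v-\dot x_*(t)|\},\qquad H_V(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\cap V(t)\}.$$

A measurable compact-valued $V$ is called a *window* if there exist $r,k\in L^1(I)$, $\gamma_0\in(0,1)$ and $\delta_0\in(0,\delta]$ such that, for a.e. $t$ and all $x,x'\in x_*(t)+\delta_0B$,

$$\dot x_*(t)+r_0(t)B\subset V(t)\subset\dot x_*(t)+r(t)B,$$
$$F(t,x')\cap V^{\gamma_0}(t)\subset F(t,x)+k(t)|x-x'|B.\tag{3}$$

By (H3), $V_0=\dot x_*+r_0B$ is a window. Since $(V\cup W)^\gamma=V^\gamma\cup W^\gamma$, the union of two windows is a window.

We can now formulate the main result.

**Theorem 4.1** *Let $([a_*,b_*],x_*)$ be a local solution of (P) with $a_*<b_*$. Suppose that $\prec$ is closed and that (H1)–(H3) hold. Then for every window $V$ there exist an arc $p\in W^{1,1}([a_*,b_*],R^n)$, a vector $w\in\widetilde N(g(e_*))$ with $|w|=1$, and numbers $\lambda\ge0$, $\xi$, $\eta$ such that*

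- (i) $\lambda+\|p\|_\infty+|\xi|+|\eta|=1$,
- (ii) $\dot p(t)\in\mathrm{co}\{\alpha:(\alpha,p(t))\in N_{\mathrm{Gph}F(t,\cdot)}(x_*(t),\dot x_*(t))\}$ *a.e.,*
- (iii) $(-\xi,p(a_*),\eta,-p(b_*))\in\lambda\partial\langle w,g\rangle(e_*)+N_C(e_*)$,
- (iv) *for a.e. $t\in[a_*,b_*]$, $\langle p(t),\dot x_*(t)\rangle\ge\langle p(t),v\rangle$ for all regular $v\in F(t,x_*(t))$,*
- (v) *for every $\gamma\in(0,1)$,*
$$\xi\in\mathcal U[H_{V^\gamma},H_V](a_*,x_*(a_*),p(a_*)),\qquad\eta\in\mathcal D[H_{V^\gamma},H_V](b_*,x_*(b_*),p(b_*)).$$

*Moreover, there is a single system of multipliers which satisfies (i)–(iv) and*

- (v′) *for every window $V$,*
$$\xi\in\mathcal U[H,H_V](a_*,x_*(a_*),p(a_*)),\qquad\eta\in\mathcal D[H,H_V](b_*,x_*(b_*),p(b_*)).$$

**Proof.** Fix a window $V$ with data $r,k,\gamma_0,\delta_0$. In Steps 1–5 we obtain (i)–(iii), (v), and the inequality of (iv) for $v\in F(t,x_*(t))\cap V(t)$. Step 6 completes the proof.

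*Step 1 (the penalty and the metric).* Put $\omega(t,v)=d(v,V(t))$ and

$$O(t)=\{v:|v-\dot x_*(t)|\ge r_0(t),\ \ \omega(t,v)\ge\gamma_0|v-\dot x_*(t)|\}.$$

This closed set contains the complement of $V^{\gamma_0}(t)$. Let $\pi_t$ be the projection onto $x_*(t)+\delta_0B$. By (3), the multifunction $G(t,x)=F(t,\pi_tx)\cup O(t)$ is Lipschitz in $x$ with rank $k(t)$. Define

$$\rho(t,x,v)=d(v,G(t,x)),\qquad L_i(t,x,v)=i\,(2\rho(t,x,v)+\omega(t,v)),\qquad i=1,2,\dots$$

Then $L_i\ge0$, and $L_i=0$ when $x\in x_*(t)+\delta_0B$ and $v\in F(t,x)\cap V(t)$. Next put

$$\mu(t,v,v')=\frac{|v-v'|}{1+r(t)}+|\omega(t,v)-\omega(t,v')| .$$

Since $|v-\dot x_*(t)|\le r(t)+\omega(t,v)$, we have

$$\mu(t,v,v')\le2|v-v'|,\qquad\mu(t,v,\dot x_*(t))\le1+2\omega(t,v).\tag{4}$$

Fix $0<\sigma<\min\{\delta,(b_*-a_*)/2\}$ and let $J=[a_*+\sigma,b_*-\sigma]$. Let $X$ be the set of triples $(a,b,x)$ such that $|a-a_*|\le\sigma$, $|b-b_*|\le\sigma$, $x\in W^{1,1}(I,R^n)$ and $\dot x=\dot x_*$ a.e. outside $[a,b]$. It is closed in $R^2\times W^{1,1}$. We give it the metric

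$$d_X((a,b,x),(a',b',y))=|a-a'|+|b-b'|+\int_J|x-y|\,dt+\int_I\mu(t,\dot x,\dot y)\,dt .$$

By (4), norm convergence implies $d_X$-convergence. Conversely, let $(a_j,b_j,x_j)$ be a $d_X$-Cauchy sequence. Then $\dot x_j$ converges in measure and $\omega(\cdot,\dot x_j)$ converges in $L^1$. The bound $|\dot x_j|\le|\dot x_*|+r+\omega(\cdot,\dot x_j)$ shows that $(\dot x_j)$ is uniformly integrable. Hence it converges in $L^1$ by Vitali's theorem, and the integral over $J$ forces $x_j$ to converge in $W^{1,1}$. Thus $(X,d_X)$ is complete and carries the norm topology.

Since $r_0>0$, we can therefore choose $\epsilon_i\in(0,1/(3i))$ such that $d_X((a,b,x),(a_*,b_*,x_*))\le\epsilon_i$ implies

$$\|x-x_*\|_\infty+\|\dot x-\dot x_*\|_{L^1}+\int_{\{|\dot x-\dot x_*|\ge r_0\}}k\,dt\le i^{-2}.\tag{5}$$

*Step 2 (reduction to Bolza problems).* Choose $\theta_i\prec g(e_*)$ with $|\theta_i-g(e_*)|\le\epsilon_i^2$, and put $\Omega_i=\overline{\mathcal L}[\theta_i]$. Since the preference is closed, $\theta_i\in\Omega_i$ and every point of $\Omega_i$ is $\prec g(e_*)$. Let $C_0$ be the intersection of $C$ with a small closed ball about $e_*$. On $X\times C_0\times\Omega_i$, with the sum metric, consider

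$$\Phi_i(a,b,x,c,\theta)=\big(|(a,x(a),b,x(b))-c|^2+|g(c)-\theta|^2\big)^{1/2}+\int_a^bL_i(t,x,\dot x)\,dt .$$

This function is continuous and nonnegative, and it is at most $\epsilon_i^2$ at $(a_*,b_*,x_*,e_*,\theta_i)$. The Ekeland principle provides a point $(a_i,b_i,x_i,c_i,\chi_i)$, within $\epsilon_i$ of that one, which minimizes $\Phi_i$ plus $\epsilon_i$ times the distance to itself. In particular $x_i$ satisfies (5). From now on $i$ is large.

Fix $c=c_i$ and $\theta=\chi_i$. Every arc on $[a,b]$, with $a,b$ near $a_*,b_*$, becomes an element of $X$ when prolonged with the velocity $\dot x_*$. Hence $([a_i,b_i],x_i)$ is a local solution of (BP) with the data

$$l_i(e)=\big(|e-c_i|^2+|g(c_i)-\chi_i|^2\big)^{1/2},$$
$$\Lambda_i(t,x,v)=L_i(t,x,v)+\epsilon_i\big[\mu(t,v,\dot x_i(t))-\mu(t,\dot x_*(t),\dot x_i(t))+1_J(t)|x-x_i(t)|+\nu_i(t)\big].$$

Here $\nu_i(t)=\operatorname{sgn}(a_i-t)$ to the left of the midpoint of $J$, and $\nu_i(t)=\operatorname{sgn}(t-b_i)$ to its right. Indeed, the integral of the bracket over $[a,b]$ differs from $d_X((a,b,x),(a_i,b_i,x_i))$ by a constant. Hypotheses (BH1) and (BH2) hold. Let $p_i$ be the arc given by Theorem 3.1, extended to $I$ by its end values.

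*Step 3 (the perturbed arcs are trajectories).* Since $l_i$ has rank 1, we have $|p_i(a_i)|\le1$. Let $A_i=\{t:|\dot x_i(t)-\dot x_*(t)|\ge r_0(t)\}$. For $t\notin A_i$, the function $\omega(t,\cdot)$ vanishes near $\dot x_i(t)$, so

$$\partial\Lambda_i(t,x_i(t),\dot x_i(t))\subset2i\,\partial\rho(t,x_i(t),\dot x_i(t))+3\epsilon_iB.\tag{6}$$

Use Lemma 2.1 outside $A_i$, and the Lipschitz rank $2ik+\epsilon_i$ of $\Lambda_i$ in $x$ on $A_i$. It follows that $\dot p_i(t)$, and indeed every $\alpha$ with $(\alpha,p_i(t))\in\partial\Lambda_i(t,x_i(t),\dot x_i(t))$, has norm at most

$$k(t)(|p_i(t)|+1)+1+2ik(t)1_{A_i}(t).\tag{7}$$

By (5), the last term has integral at most $2/i$. Gronwall's inequality gives $\|p_i\|_\infty\le M$ with $M$ independent of $i$, and the sequence $(\dot p_i)$ is uniformly integrable.

By Theorem 3.1(iii) and (4), for a.e. $t\in[a_i,b_i]$ and all $v$,

$$L_i(t,x_i,\dot x_i)\le L_i(t,x_i,v)+\langle p_i,\dot x_i-v\rangle+2\epsilon_i|v-\dot x_i|\le L_i(t,x_i,v)+(M+1)|v-\dot x_i|.\tag{8}$$

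Take for $v$ a point of $G(t,x_i(t))$ nearest to $\dot x_i(t)$, and write $\rho_i=\rho(t,x_i(t),\dot x_i(t))$. Then (8) gives $2i\rho_i\le(i+M+1)\rho_i$, so $\rho_i=0$ for $i>M+1$.

If $\dot x_i(t)\notin V(t)$, take $v\in F(t,x_i(t))\cap V_0(t)$, which is possible by (H3). Then $L_i(t,x_i,v)=0$ and $|v-\dot x_i|\le2|\dot x_i-\dot x_*|$. So (8) gives $\omega(t,\dot x_i)\le\gamma_i|\dot x_i-\dot x_*|$ with $\gamma_i=2(M+1)/i$. This inequality is trivial if $\dot x_i(t)\in V(t)$. Once $\gamma_i<\gamma_0$, it excludes $\dot x_i(t)\in O(t)$. Therefore

$$\dot x_i(t)\in F(t,x_i(t))\cap V^{\gamma_i}(t)\quad\text{a.e. }t\in[a_i,b_i].\tag{9}$$

Put $e_i=(a_i,x_i(a_i),b_i,x_i(b_i))$ and $\Delta_i=l_i(e_i)$. If $\Delta_i=0$, then $e_i\in C$ and $g(e_i)=\chi_i\prec g(e_*)$. By (9) the process $([a_i,b_i],x_i)$ is then feasible, and by (5) these processes converge to $([a_*,b_*],x_*)$ in the metric $d$. This contradicts optimality for large $i$. Hence $\Delta_i>0$, and $l_i$ is smooth near $e_i$.

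*Step 4 (endpoint relations).* Put $\zeta_i=(e_i-c_i)/\Delta_i=\nabla l_i(e_i)$ and $w_i=(g(c_i)-\chi_i)/\Delta_i$. By Theorem 3.1(ii), there are numbers $\xi_i,\eta_i$ such that

$$\zeta_i=(-\xi_i,p_i(a_i),\eta_i,-p_i(b_i)),\qquad|\zeta_i|^2+|w_i|^2=1 .$$

Minimality in $\theta$ and in $c$, with the sum and chain rules, gives

$$w_i\in N_{\Omega_i}(\chi_i)+\epsilon_iB,\qquad\zeta_i\in\partial\langle w_i,g\rangle(c_i)+N_C(c_i)+\epsilon_iB.\tag{10}$$

Let $\varphi(t,y)=l_i(a_i,x_i(a_i),t,y)$, so that $\nabla\varphi(b_i,x_i(b_i))=(\eta_i,-p_i(b_i))$. For a.e. $s<b_i$ near $b_i$, (4) gives

$$\Lambda_i(s,x_i(s),\dot x_i(s))\ge i\,\omega(s,\dot x_i(s))-\epsilon_i\big(2+2\omega(s,\dot x_i(s))\big)\ge-2\epsilon_i .$$

For a.e. $t>b_i$ we have $\dot x_i(t)=\dot x_*(t)$. Hence, again by (4),

$$\Lambda_i(t,y,v)\le2\epsilon_i\quad\text{for } y\in x_*(t)+\delta_0B,\ v\in F(t,y)\cap V(t).$$

Now apply Theorem 3.1(iv), (v) and (9). For every small $h>0$ and every null set $Z$, there exist $s\in(b_i-h,b_i)\setminus Z$, $t\in(b_i,b_i+h)\setminus Z$ and $y\in x_i(b_i)+hB$ such that

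$$\begin{aligned}H_{V^{\gamma_i}}\big(s,x_i(s),-\nabla_y\varphi(s,x_i(s))\big)&\ge\nabla_t\varphi(s,x_i(s))-2\epsilon_i,\\ H_V\big(t,y,-\nabla_y\varphi(t,y)\big)&\le\nabla_t\varphi(t,y)+2\epsilon_i+h.\end{aligned}\tag{11}$$

At the left end, put $\psi(t,y)=l_i(t,y,b_i,x_i(b_i))$, so that $\nabla\psi(a_i,x_i(a_i))=(-\xi_i,p_i(a_i))$. The same argument with $Q^-$ gives (11) with $-\psi$ in place of $\varphi$, with $t<a_i<s$, and with $y\in x_i(a_i)+hB$.

*Step 5 (passage to the limit).* Along a subsequence, $p_i\to p$ uniformly on $I$, $\dot p_i\to\dot p$ weakly in $L^1$, and $(\xi_i,\eta_i,w_i)\to(\xi,\eta,\bar w)$. By (5), $\dot x_i\to\dot x_*$ a.e. Put $\zeta=(-\xi,p(a_*),\eta,-p(b_*))$. From (10) and the Lipschitz continuity of $g$ we obtain

$$\bar w\in\widetilde N(g(e_*)),\qquad\zeta\in\partial\langle\bar w,g\rangle(e_*)+N_C(e_*),\qquad|\zeta|^2+|\bar w|^2=1 .$$

Let $\lambda=|\bar w|$, and let $w=\bar w/\lambda$ if $\lambda>0$. If $\lambda=0$, let $w$ be any unit vector of $\widetilde N(g(e_*))$. Such a vector exists: optimality excludes $g(e_*)\prec g(e_*)$, so $g(e_*)\notin\Omega_i$, and projecting $g(e_*)$ onto $\Omega_i$ yields unit normals at points tending to $g(e_*)$. This proves (iii).

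For a.e. $t\in(a_*,b_*)$ and all large $i$, we have $t\in[a_i,b_i]\setminus A_i$. Then the graphs of $G(t,\cdot)$ and $F(t,\cdot)$ coincide near $(x_i(t),\dot x_i(t))$. By (6) and Lemma 2.1,

$$\partial\Lambda_i(t,x_i(t),\dot x_i(t))\subset N_{\mathrm{Gph}F(t,\cdot)}(x_i(t),\dot x_i(t))+3\epsilon_iB .$$

Together with (7) and Lemma 2.2, this gives (ii).

For $v\in F(t,x_*(t))\cap V(t)$, (5) gives $L_i(t,x_i(t),v)\le2k(t)/i$. The first inequality in (8) therefore yields $\langle p(t),v-\dot x_*(t)\rangle\le0$.

Given $\gamma$, $\epsilon$ and a null set $Z$, take $i$ large and then $h$ small in (11). Since $\gamma_i\to0$, $\epsilon_i\to0$ and $\nabla\varphi$ is continuous, we obtain the points required by Definition 2.3. The left end is treated in the same way, so (v) holds.

Finally, $(\lambda,p,\xi,\eta)\ne0$, and all the relations are positively homogeneous in these multipliers. Scaling gives (i).

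*Step 6 (all regular velocities and all windows).* Let $\mathcal M$ be the set of systems $(\lambda,w,\xi,\eta,p)$, with $\lambda\ge0$ and $w$ a unit vector of $\widetilde N(g(e_*))$, which satisfy (i)–(iii). By Lemma 2.1, (ii) implies $|\dot p|\le k|p|$. Hence, by Lemma 2.2, $\mathcal M$ is compact with respect to uniform convergence of $p$. Conditions (iv), (v) and (v′) define closed subsets of $\mathcal M$.

For $j\ge1$, let $Y_j(t)$ be the set of $v$ for which there exist $x,x'\in x_*(t)+j^{-1}B$ with $v\in F(t,x')$ and $d(v,F(t,x))>j|x-x'|$. Put

$$E_j(t)=\{v:|v-\dot x_*(t)|\le j,\ d(v,Y_j(t))\ge1/j\}.$$

By the projection theorem, $t\mapsto d(v,Y_j(t))$ is measurable. So $E_j$ is a measurable multifunction with compact, possibly empty, values. The sets $E_j(t)$ increase with $j$, and their union contains all regular velocities.

If $\gamma<1/(1+j^2)$, every point of $E_j^\gamma(t)$ is within $\gamma j/(1-\gamma)<1/j$ of $E_j(t)$, and thus lies outside $Y_j(t)$. Consequently the multifunction $W_j$, equal to $V\cup E_j$ on $[a_*+1/j,b_*-1/j]$ and to $V$ elsewhere, is a window.

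Apply Steps 1–5 to each $W_j$ and take a cluster point in $\mathcal M$. The windows $W_j$ increase and coincide with $V$ near $a_*$ and $b_*$. Hence the cluster point satisfies (iv), and (v) for $V$. This proves the first assertion.

Let $\mathcal M_V$ consist of the systems in $\mathcal M$ which satisfy (iv) and the inclusions in (v′) for the window $V$. It is compact, and it is nonempty because $H_{V^\gamma}\le H$. Since $\mathcal M_{V\cup W}\subset\mathcal M_V\cap\mathcal M_W$, all these sets have a common point. $\square$

**Remark 4.2** (a) If the initial time is fixed, then $\xi$ and its component can be deleted from (i), (iii), (v) and (v′), and nothing need be assumed for $t<a_*$. To see this, put $F=\{0\}$ for $t<a_*$ and move the initial time to $a_*-1$. Then $\xi=0$, and $p$ is constant on $[a_*-1,a_*]$. The same applies to a fixed final time and to the corollaries below.

(b) Suppose that $N_C(e_*)$ contains no nonzero vector of the form $(-\xi,0,\eta,0)$, or that $V$ is essentially bounded near $a_*$ and $b_*$. Then (iii) or (v), respectively, shows that $(\lambda,p)\ne0$. So (i) can be replaced by $\lambda+\|p\|_\infty=1$ in the first assertion.

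This is impossible in general. Take $\dot x=|t|^{-1/2}$, $a=-1$, $x(-1)=-2$, the constraint $b=x(b)^3$ and the cost $x(b)$. The process with $b_*=0$ is isolated, hence locally optimal. Condition (iii) gives $p(0)=-\lambda$, and $\mathcal D[H](0,0,-\lambda)$ is empty for $\lambda>0$.

We next describe situations in which the truncation disappears.

**Corollary 4.3** *In the setting of Theorem 4.1, suppose that for a.e. $t$ in two-sided neighborhoods of $a_*$ and $b_*$, the multifunction $F(t,\cdot)$ is bounded by $c(t)$ and Lipschitz with rank $k(t)$ on a ball of fixed radius about $x_*(t)$, where $c,k\in L^1$. Then there are multipliers satisfying (i)–(iv) and*

$$\xi\in\mathcal U[H](a_*,x_*(a_*),p(a_*)),\qquad\eta\in\mathcal D[H](b_*,x_*(b_*),p(b_*)).\tag{12}$$

*Suppose further that $c$ is constant and that the maps $F(t,\cdot)$ are equicontinuous in the Hausdorff metric at $x_*(a_*)$ for a.e. $t$ near $a_*$, and at $x_*(b_*)$ for a.e. $t$ near $b_*$. Then $(\lambda,p)\ne0$, and (12) is equivalent to*

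$$\xi\in\text{sub-ess}_{t\to a_*}H(t,x_*(a_*),p(a_*)),\qquad\eta\in\text{super-ess}_{t\to b_*}H(t,x_*(b_*),p(b_*)).$$

**Proof.** Let $V=\dot x_*+(r_0+2c)B$ near $a_*$ and $b_*$, and $V=V_0$ elsewhere. This is a window, and $H_V=H_{V^\gamma}=H$ near the two endpoints. The second part follows from Lemma 2.4 and Remark 4.2(b). $\square$

The equicontinuity holds when $k$ is bounded, which is the classical situation. The next corollary uses the integrable sub-Lipschitz property of [13] and allows unbounded velocity sets up to the end-times.

**Corollary 4.4** *In the setting of Theorem 4.1, replace the displayed relations in (H3) by the assumption that*

$$F(t,x')\cap(\dot x_*(t)+RB)\subset F(t,x)+(k_F(t)+\beta R)|x-x'|B$$

*for a.e. $t\in I$, all $R\ge0$ and all $x,x'\in x_*(t)+\delta B$, where $k_F\in L^1(I)$ and $\beta\ge0$. Then Theorem 4.1 applies, and (iv) reads $\langle p,\dot x_*\rangle=H(t,x_*,p)$ a.e. Moreover:*

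(a) *A system satisfying (v′) satisfies (12) at each end where $H$ is bounded above by an integrable function of $t$, on a neighborhood of the point appearing in (12).*

(b) *Suppose that $\dot x_*$ and $k_F$ are essentially bounded near $a_*$ and $b_*$, and that $F(t,x)\subset cB$, with $c$ constant, for a.e. $t\in I\setminus[a_*,b_*]$ and all $x\in x_*(t)+\delta B$. Then there are multipliers satisfying (ii)–(iv), $\lambda+\|p\|_\infty=1$ and*

$$\xi\in\text{sub-ess}_{t\to a_*}H_*(t),\qquad\eta\in\text{super-ess}_{t\to b_*}H_*(t).$$

*Here $H_*(t)=H(t,x_*(t),p(t))$ on $[a_*,b_*]$, and outside this interval the last two arguments are held at their end values.*

**Proof.** Taking $R=0$ shows that (H3) holds with $r_0=1+\delta k_F$. All velocities are regular, and $\dot x_*+rB$ is a window for every integrable $r\ge r_0$.

(a) Let $H\le c_1(t)$ near $(b_*,x_*(b_*),p(b_*))$. On a smaller neighborhood there is $\epsilon>0$ such that $\langle q,v\rangle+\epsilon|v|\le c_1(t)$ for all $v\in F(t,y)$. On the other hand, $H_{V_0}(t,y,q)\ge-|q|(|\dot x_*|+r_0)$. So velocities with $\epsilon|v|>c_1+|q|(|\dot x_*|+r_0)$ do not affect the supremum defining $H$. Thus $H=H_V$ there for a suitable window $V$, and (v′) gives (12). The left end is analogous.

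(b) Use the window $V=\dot x_*+(r_0+2c)B$. Near the end-times, $V^{1/2}$ and the rank of $F$ on it are essentially bounded. We claim that

$$H_{V^{1/2}}(t,y,q)\le H_*(t)+o(1),\qquad H_V(t,y,q)\ge H_*(t)-o(1)$$

as $(t,y,q)\to(b_*,x_*(b_*),p(b_*))$ with $t$ outside a null set.

For $t<b_*$, every point of $F(t,y)\cap V^{1/2}(t)$ is within $o(1)$ of $F(t,x_*(t))$, which gives the first inequality. The set $F(t,y)\cap V(t)$ contains a point within $o(1)$ of $\dot x_*(t)$, which with (iv) gives the second. For $t>b_*$, both truncations equal $H$, which is uniformly Lipschitz in $(y,q)$ near the point considered.

Hence (v) gives $\eta\in\mathcal D[H_*](b_*)$, and similarly $\xi\in\mathcal U[H_*](a_*)$. Lemma 2.4 and Remark 4.2(b) finish the proof. $\square$

We now show that (12) cannot be improved among closed conditions. In the next theorem $I$ is any compact interval. Let $\mathcal T$ be the set of $(b,y,p,\eta)$, with $b\in\operatorname{int}I$, having the following property. For some fixed initial time and state, and some real polynomial $g$ of degree at most two, the problem of minimizing $g(b,x(b))$ with free final time and state has a local solution ending at $(b,y)$, with $b$ greater than the initial time, and $\nabla g(b,y)=(\eta,-p)$.

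**Theorem 4.5** *Let $F:I\times R^n\rightrightarrows R^n$ have nonempty compact convex values. Suppose that it is measurable in $t$, bounded by $c(t)$ and Lipschitz in $x$ with rank $k(t)$, where $c,k\in L^1(I)$. Then, for $b\in\operatorname{int}I$,*

$$(b,y,p,\eta)\in\operatorname{cl}\mathcal T\iff\eta\in\mathcal D[H](b,y,p).$$

In the problems defining $\mathcal T$, conditions (i)–(iii) without $\xi$ force $\lambda>0$ and $(\eta,-p(b))=\lambda\nabla g$. Consequently, suppose that a relation $\eta\in E(b,x(b),p(b))$ has closed graph, is positively homogeneous in $(p,\eta)$, and can be added to (i)–(iii) for all these problems. Then $E\supset\mathcal D[H]$.

**Proof.** By the observation just made, Corollary 4.3 and Remark 4.2(a), the set $\mathcal T$ lies in the graph of $\mathcal D[H]$, which is closed.

For the converse we use two standard facts [1, 8]. The trajectories issuing from a given point form a compact set in the uniform norm. For each $q$, one of them satisfies $\langle q,\dot x\rangle=H(t,x,q)$ a.e., because the maximizing face of $F(t,x)$ is convex, compact and upper semicontinuous in $x$. We call it a $q$-trajectory. We also have

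$$|H(t,y,q)-H(t,y',q')|\le|q|k(t)|y-y'|+c(t)|q-q'|.\tag{13}$$

Hence there is a null set $Z$ outside which (13) holds and every point is a Lebesgue point of $c$, of $k$ and of all the functions $H(\cdot,y,q)$.

Let $\eta\in\mathcal D[H](b,y,p)$ and $\epsilon>0$. Choose $s<t$ outside $Z$ as in Definition 2.3, with a tolerance smaller than $\epsilon$ and so small that $\int_s^tc\le\epsilon$. Put $U=(y+\epsilon B)\times(p+\epsilon B)$.

*Case 1: $\eta'=H(\tau,y',q)$ satisfies $|\eta'-\eta|\le\epsilon$ for some $\tau\in\{s,t\}$ and $(y',q)\in U$.* For small $h>0$, start from $x(\tau-h)=y'$ and minimize

$$g(b',x(b'))=\eta'b'-\langle q,x(b')\rangle+\epsilon(b'-\tau)^2/h$$

over all trajectories and all $b'\in[\tau-h,\tau+h]$. The minimum is attained. By (13), uniformly in $b'$ and in the trajectory,

$$\langle q,x(b')-y'\rangle\le\eta'(b'-\tau+h)+o(h),$$

with equality up to $o(h)$ for a $q$-trajectory. For small $h$, stopping a $q$-trajectory at $\tau$ is therefore better than any choice with $b'=\tau\pm h$. So the optimal $b'$ is interior, and

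$$\big(b',x(b'),q,\eta'+2\epsilon(b'-\tau)/h\big)\in\mathcal T .$$

*Case 2: there are no such $\tau,y',q$.* Since $U$ is connected, $H(s,\cdot,\cdot)>\eta+\epsilon$ and $H(t,\cdot,\cdot)<\eta-\epsilon$ on $U$. Start from $x(s)=y$ and minimize $\eta b'-\langle p,x(b')\rangle$ over all trajectories and all $b'\in[s,t]$. The trajectories stay in $y+\epsilon B$.

By (13), the cost along a $p$-trajectory has right derivative $\eta-H(s,y,p)<0$ at $s$. Along any trajectory, the cost at $t$ exceeds the cost at $t-h$ by at least $h(\eta-H(t,x(t),p))+o(h)$, which is positive for small $h$. So the optimal $b'$ is interior, and $(b',x(b'),p,\eta)\in\mathcal T$.

In both cases we have found a point of $\mathcal T$ within $O(\epsilon)$ of $(b,y,p,\eta)$. $\square$

The next two examples show that neither the costate nor the state can in general be frozen in (12). Both satisfy the hypotheses of [12, Theorem 4.1], whose uniform bounds concern only times outside $[a_*,b_*]$.

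**Example 4.6** Let $n=m=1$, and let $F(t,x)=\{|t|^{-1/2}\}$ for $t<0$ and $F(t,x)=\{0\}$ for $t\ge0$. Fix $a=-1$ and $x(-1)=-2$, and minimize $b+x(b)^2$. The cost is $3|b|$ for $b<0$ and $b$ for $b\ge0$, so $b_*=0$ is optimal.

Conditions (ii) and (iii) give $p=0$ and $\eta=\lambda$. Condition (1) requires $\eta=0$, and so it cannot hold with $(\lambda,p)\ne0$. On the other hand, $H(s,0,|s|^{1/2})=1$ for $s<0$, so $1\in\mathcal D[H](0,0,0)$.

**Example 4.7** Here $F$ is bounded and the optimal arc is constant. We use a Lipschitz variant of the classical example of a multifunction without fixed points (cf. [1]). For $u\in R^2$, let $T(u)$ be the unit circle if $|u|\le1/2$. Otherwise, let $T(u)$ be the circle with an open arc removed, the arc having center $u/|u|$ and half-length $\min\{|u|,1\}-1/2$. Then $T$ is Lipschitz, $T(u)=T(u/|u|)$ for $|u|\ge1$, and $u\notin T(u)$ for all $u$.

Put $S(\varrho,u)=\varrho T(u/\varrho)$ for $\varrho>0$, and $S(0,u)=\{0\}$. For $0<\varrho\le\varrho'$, the projections of $u/\varrho$ and $u/\varrho'$ onto the unit disc differ by at most $1-\varrho/\varrho'$. It follows that $S$ is Lipschitz in $(\varrho,u)$.

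Define

$$f(s,y)=\max\{0,\min\{1,3-s^{1/2}/|y|\}\}\quad\text{for } s>0,\ y\ne0,$$

and $f=0$ otherwise. For $s>0$, this function is Lipschitz in $y$ with rank $9s^{-1/2}$. It equals $1$ for $0<s\le4y^2$ and vanishes for $s\ge9y^2$. Also $\int_0^\infty f(s,y)\,ds=\kappa y^2$ for a constant $\kappa$.

With the state $x=(y,z)\in R\times R^2$ and $\mathbf 1=(1,1)$, minimize $y(b)$ subject to

$$\dot y=0,\qquad\dot z=(f(t,y),f(1-t,y)),$$
$$(a,1-b)\in y(a)^2\mathbf 1+S\big(y(a)^2,\ (\kappa-1)y(a)^2\mathbf 1-z(b)+z(a)\big).$$

Suppose that a feasible process has a small $y\ne0$. Then $\tau=(a,1-b)$ lies in $[0,2y^2]^2$, and so $z(b)-z(a)=\kappa y^2\mathbf 1-\tau$. The constraint now says that $u=\tau/y^2-\mathbf 1$ belongs to $T(u)$, which is impossible. Hence $x_*=0$ on $[0,1]$ is a local solution.

Since $H(t,0,p)=0$, condition (1) and its analogue at $a_*$ give $\xi=\eta=0$. The set $C$ is the graph of a locally Lipschitz multifunction from states to times. By Lemma 2.1, a normal to $C$ with zero time components is zero. Thus (iii) gives $p(0)=0$ and $p(1)=(-\lambda,0,0)$. But (ii) gives $\dot p=0$, because the dynamics vanish near $y=0$ for each $t$. So all the multipliers vanish, and (1) cannot be imposed at both ends.

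With a large ball as moving set, this example also meets the hypotheses of [3, Theorem 2.1], where an integrable Lipschitz rank is allowed. That statement therefore needs a further assumption as well.

We close with an application in which the velocity sets and the optimal velocity are both unbounded.

**Example 4.8** Let $\alpha>0$ be locally integrable, possibly essentially unbounded on every interval, and put $A(b)=\int_0^b\alpha\,dt$. Consider the Pareto problem

$$\text{Minimize }(-b,x_2(b))\quad\text{subject to}\quad\dot x_2\ge1+\dot x_1^2/\alpha(t),\quad a=0,\quad x(0)=0,\quad x_1(b)=1 .$$

Prolong a local solution with the velocity $(0,1)$. Corollary 4.4 and Remark 4.2(a) apply, and we take multipliers satisfying (v′). Then $p$ is constant, $\eta=-\lambda w_1$ and $p_2=-\lambda w_2$, with $w\in R^2_+$.

If $p_2=0$, then (iv) gives $p=0$, and (i) gives $\eta<0$. But (v′), for a window containing $(0,1)$, gives $\eta\ge0$. So $p_2<0$, and we may scale the multipliers so that $p_2=-1$.

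Near $p$ we have $H(t,y,q)=q_2+q_1^2\alpha(t)/(4|q_2|)$. Condition (iv) gives $\dot x_1=p_1\alpha/2$, whence $p_1=2/A(b_*)$. By Corollary 4.4(a) and Lemma 2.4,

$$(1-w_1/w_2)\,A(b_*)^2\in\text{super-ess}_{t\to b_*}\alpha(t).$$

In particular, $b_*$ can be optimal only if $A(b_*)^2$ is at least the essential lower limit of $\alpha$ at $b_*$.

## References

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[2] S. Bellaassali and A. Jourani, *Necessary optimality conditions in multiobjective dynamic optimization*, SIAM J. Control Optim., 42 (2004), pp. 2043–2061.

[3] P. Bettiol, P. Bruneau and J. Rouot, *Necessary conditions for free end-time sweeping process problems*, arXiv:2610.09750, 2026.

[4] P. Bettiol and R. B. Vinter, *Principles of Dynamic Optimization*, Springer, 2024.

[5] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

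[6] F. H. Clarke, P. D. Loewen and R. B. Vinter, *Differential inclusions with free time*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988), pp. 573–593.

[7] F. H. Clarke and R. B. Vinter, *Optimal multiprocesses*, SIAM J. Control Optim., 27 (1989), pp. 1072–1091.

[8] K. Deimling, *Multivalued Differential Equations*, de Gruyter, 1992.

[9] A. D. Ioffe, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[10] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl., 182 (2019), pp. 285–309.

[11] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations, 4 (1996), pp. 59–87.

[12] B. T. Kien, N.-C. Wong and J.-C. Yao, *Necessary conditions for multiobjective optimal control problems with free end-time*, manuscript dated January 30, 2008.

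[13] P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim., 32 (1994), pp. 442–470.

[14] P. D. Loewen and R. T. Rockafellar, *Bolza problems with general time constraints*, SIAM J. Control Optim., 35 (1997), pp. 2050–2069.

[15] B. S. Mordukhovich, *Optimization and finite difference approximations of nonconvex differential inclusions with free time*, in Nonsmooth Analysis and Geometric Methods in Deterministic Optimal Control, Springer, 1996, pp. 153–202.

[16] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I, II*, Springer, 2006.

[17] L. Thibault, *On subdifferentials of optimal value functions*, SIAM J. Control Optim., 29 (1991), pp. 1019–1036.

[18] R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.

[19] R. B. Vinter and H. Zheng, *Necessary conditions for optimal control problems with state constraints*, Trans. Amer. Math. Soc., 350 (1998), pp. 1181–1204.

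[20] R. B. Vinter and H. Zheng, *Necessary conditions for free end-time measurably time dependent optimal control problems with state constraints*, Set-Valued Anal., 8 (2000), pp. 11–29.

[21] Q. J. Zhu, *Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints*, SIAM J. Control Optim., 39 (2000), pp. 97–112.
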